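# Learning from eventwise independent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A process is eventwise independent if, for each fixed event, the indicators of that event at different times are independent. Steinwart, Hush and Scovel used this hypothesis and noted that it is weaker than independence. We determine how much weaker it is. For non-atomic marginals, every unordered subsample has exactly the distribution it would have under independence, so support vector machines keep their i.i.d. finite-sample guarantees. Moreover, every eventwise i.i.d. process is weakly $\beta$-bi-mixing. Nevertheless, only entropy restricts the dynamics: an ergodic system is isomorphic to such a process with a given non-atomic marginal if and only if its entropy is at least $\log 2$. The process can even be a function of its remote past. We obtain the complete classification for all marginals and for images with any finite number of values.

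**Keywords:** Support vector machine, Dependent observations, Mixing, Entropy, Generator

## 1 Introduction

In their study of support vector machines (SVMs) for dependent data, Steinwart, Hush and Scovel [1, Prop. 2.8] consider processes $(Z_i)$ for which
$$\mathbf 1_B(Z_1),\ \mathbf 1_B(Z_2),\ \dots\quad\text{are independent for every measurable set }B. \tag{1}$$
The set $B$ may not change with time, and they remark that (1) is therefore weaker than independence. The goal of this work is to find out how dependent such a process can be, and whether a learning method can notice the dependence. We also treat the stronger condition that every image of the process with at most $k$ values is independent.

For a non-atomic marginal, a method that ignores the order of its training set notices nothing, although hold-out validation can fail. Moreover, (1) forces the pairwise $\beta$-coefficients of an identically distributed process to vanish on average. One might thus expect a structure close to that of an i.i.d. process. Our main result shows that there is no such structure. *Every* invertible ergodic system of entropy at least $\log k$ can be recorded, without loss of information, by a uniformly distributed observable all of whose $k$-valued images are exactly i.i.d. Below $\log k$ no such observable exists.

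Earlier work on SVMs for dependent data gives consistency for regularization sequences that depend on the process [1, 2], or bounds in which mixing assumptions determine an effective sample size [3]. Under (1) we obtain an identity in distribution, and it covers processes that are not strongly mixing. The better known relaxation of independence limits the number of time points, whereas (1) limits the number of values. The two behave differently: for every $m$ there are $m$-wise independent stationary processes of zero entropy [4].

The closest predecessors of the main result are in ergodic theory. Sinai's theorem [5] provides an i.i.d. observable with distribution $P$ if the system has at least the entropy of $P$, which is infinite for non-atomic $P$. In general this observable loses information. Krieger's theorem [6] provides an observable that loses none, and its refinements [7, 8] prescribe one finite-dimensional marginal. Independence along a sparse set of times is studied in [9]. Here we prescribe the entire laws of all $k$-valued images at once. We are not aware of an earlier result of this kind, even for three letters and $k=2$.

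The proof uses Austin's weak Pinsker theorem [10] and the Baire category method for joinings of Burton and Rothstein, see [11]. The constraints are kept exact by passing to a vertex of a polytope of distributions, a device used for small sample spaces in [12] and for rounding in [13].

Section 2 introduces the independence conditions and describes their consequences for learning and mixing. Section 3 contains the classification of the dynamics. The proofs are collected in Section 4.

## 2 Learning from Processes with Independent Images

We give the definition and a basic example in Subsection 2.1, turn to SVMs in Subsection 2.2, and estimate mixing coefficients in Subsection 2.3.

### 2.1 Independence of Images for Stochastic Processes

Throughout, $Z$ is a standard Borel space, $k\ge2$ is an integer, $[k]:=\{1,\dots,k\}$, and logarithms are natural. For a distribution $P$ on $Z$ and a Markov kernel $K$ from $Z$ to $[k]$ we write $PK(v):=\int K(v|z)\,dP(z)$.

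**Definition 2.1.** A $Z$-valued process $\mathcal Z=(Z_i)$ is *$k$-image independent* if, for every measurable $g:Z\to[k]$, the variables $g(Z_i)$ are independent. It is *$k$-image i.i.d. with marginal $P$* if, in addition, every $Z_i$ has distribution $P$. For $k=2$ we say *eventwise* in place of *$2$-image*.

The following example will also be used in the proof of the main result.

**Example 2.2.** Suppose that $P$ is not concentrated on $k$ points. Choose bounded functions $u_1,\dots,u_k$ of mean zero that are linearly independent in $L_2(P)$, and scale them so that
$$\varphi(z_1,\dots,z_k):=\det\bigl(u_i(z_j)\bigr)_{i,j\le k}$$
satisfies $|\varphi|\le1$. Then $\varphi\neq0$ in $L_2(P^k)$, and its integral over any one variable vanishes. Hence $(1\pm\varphi)P^k$ are distributions under which every proper subfamily of the coordinates is i.i.d. Moreover,
$$\int\prod_{j=1}^kK(v_j|z_j)\,(1\pm\varphi)\,dP^k=\prod_{j=1}^kPK(v_j) \tag{2}$$
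for every kernel $K$ from $Z$ to $[k]$ and all $v_j\in[k]$. Indeed, the contribution of $\varphi$ is a determinant whose columns are among the vectors $(\int u_iK(v|\cdot)\,dP)_{i\le k}$, $v\in[k]$, and these $k$ vectors sum to zero. Concatenating independent blocks of law $(1+\varphi)P^k$ thus gives a $k$-image i.i.d. process whose first $k$ terms are dependent.

### 2.2 Subsamples, SVMs, and Validation

For a finite set $I$ of times, the *unordered subsample* on $I$ is the counting measure $\Xi_I:=\sum_{i\in I}\delta_{Z_i}$.

**Theorem 2.3.** *Let $\mathcal Z$ be a process with non-atomic marginals. Then the following are equivalent:*

1. *$\mathcal Z$ is $k$-image independent.*
2. *For all disjoint finite sets $I_1,\dots,I_{k-1}$, the tuple $(\Xi_{I_1},\dots,\Xi_{I_{k-1}})$ has the same distribution as for the independent process with the same marginals.*

For $k=2$ this is essentially the Rényi–Mönch theorem that void probabilities determine a simple point process, see [14]. Taking singletons shows that any $k-1$ observations are independent. By Example 2.2 the conditions therefore become strictly stronger as $k$ grows.

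Now let $Z=X\times Y$ with $Y\subset\mathbb R$ closed, let $L$ be a loss function, and write $\mathcal R_{L,P}(f):=\int L(x,y,f(x))\,dP(x,y)$. A measurable learning method $D\mapsto f_D$ is *symmetric* if $f_D$ does not depend on the order of the training set $D$. SVMs are symmetric, since they minimize a regularized empirical risk.

**Corollary 2.4.** *Let $\mathcal Z$ be eventwise i.i.d. with non-atomic marginal $P$, and let $D_n:=(Z_1,\dots,Z_n)$. For every symmetric learning method and every $n$, the risk $\mathcal R_{L,P}(f_{D_n})$ has the same distribution as for i.i.d. observations from $P$. If $\mathcal Z$ is $3$-image i.i.d., this holds jointly with the empirical risk of $f_{D_n}$ on $Z_{n+1},\dots,Z_{n+m}$, for every $m\ge1$.*

An SVM is therefore $L$-consistent for $\mathcal Z$ for exactly the same regularization sequences as in the i.i.d. case. All finite-sample risk bounds hold with unchanged constants. The statement on validation, however, is false for $k=2$.

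**Example 2.5.** Let $P$ be uniform on $[0,1]\times\{-1,1\}$, so that every classifier has risk $1/2$. Draw $x_1,\dots,x_{2n}$ independently and pair the two smallest points, the next two, and so on. Label the left point of each pair by a fair coin. Give the right point the same label if it is observed later, and the opposite label otherwise. The sample has the $P^{2n}$-density
$$\prod_{\text{pairs }\{i,j\}}\bigl(1+y_iy_j\operatorname{sign}(i-j)\operatorname{sign}(x_i-x_j)\bigr).$$
Fix the pairing of the indices, expand the product, and integrate against $\prod_{l\in I}\mathbf 1_B(x_l,y_l)$. A term involving a pair $\{i,j\}\not\subset I$ vanishes on summing over a label. A term involving a pair $\{i,j\}\subset I$ vanishes because exchanging the two observations changes its sign. The sample is thus eventwise i.i.d.

Train on the first $n$ observations the rule that predicts the label of the nearest training point to the left, or $1$ if there is none. Validate it on the last $n$ observations. With probability $n/(4n-2)>1/4$, a validation point is the right partner of a training point, and then it is classified correctly. Otherwise its label is independent of the prediction. The expected validation error is therefore below $3/8$ for every $n$.

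### 2.3 Mixing Coefficients of Eventwise I.I.D. Processes

Let $\beta(i,j)$ be the total variation distance between the law of $(Z_i,Z_j)$ and the product of its marginals. Following [1], the process is *weakly $\beta$-bi-mixing* if $n^{-2}\sum_{j<i\le n}\beta(i,j)\to0$.

**Theorem 2.6.** *Every eventwise i.i.d. process is weakly $\beta$-bi-mixing. If its marginal is non-atomic, then, with a universal constant $C$,*
$$\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\beta(i,j)\le C\sqrt{\frac{\log\log n}{\log n}},\qquad n\ge3 .$$

Stationarity is not assumed. We do not know whether the rate is optimal.

It is not enough that the indicators in (1) are uncorrelated, as in [1, Prop. 2.7]. To see this, let $Z_i:=(U_i^e)_e$, where $e$ runs over the two-element sets of times. Take all $U_i^e$ independent with law $P$, except that for $e=\{i,j\}$, $i<j$, the pair $(U_i^e,U_j^e)$ has the law $(1+\varphi)P^2$ of Example 2.2. Antisymmetry of $\varphi$ makes the indicators uncorrelated, but $\beta(i,j)$ is the same positive number for all $i\ne j$.

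## 3 Independent Images of Dynamical Systems

We now ask which dynamical systems can be hidden behind a $k$-image i.i.d. process. Subsection 3.1 fixes the notation, and Subsection 3.2 gives the answer.

### 3.1 A Brief Review of Entropy

An *ergodic system* $(\Omega,\mathcal A,\mu,T)$ is an invertible, ergodic, measure-preserving map $T$ of a standard probability space. A measurable $f:\Omega\to Z$ defines the stationary process $(f\circ T^i)_{i\in\mathbb Z}$. It is a *generator* if this process generates $\mathcal A$ up to null sets, in which case the process and the system are isomorphic. A *Bernoulli shift* is the shift of an i.i.d. process.

We write $H$ for Shannon entropy and $h(\xi):=\lim n^{-1}H(\xi_1,\dots,\xi_n)$ for the entropy rate of a finite-valued stationary process. The entropy $h(T)$ is the supremum of these rates over all finite-valued $f$. For a distribution $P$ on $Z$ put
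$$H_k(P):=\sup_{g:Z\to[k]}H(P\circ g^{-1}),\qquad H(P):=\sup_kH_k(P).$$
If $P$ is non-atomic, then $H_k(P)=\log k$ and $H(P)=\infty$.

### 3.2 Classification of the Hidden Systems

**Theorem 3.1.** *Let $(\Omega,\mathcal A,\mu,T)$ be an ergodic system and $P$ a distribution on $Z$. There is an $f:\Omega\to Z$ for which $(f\circ T^i)$ is $k$-image i.i.d. with marginal $P$ if and only if $h(T)\ge H_k(P)$.*

Making all $k$-valued images independent simultaneously thus costs no more entropy than making them independent one at a time. The next theorem, our main result, says when this can be done without losing information.

**Theorem 3.2.** *Let $(\Omega,\mathcal A,\mu,T)$ be an ergodic system and $P$ a distribution on $Z$. There is a generator $f:\Omega\to Z$ for which $(f\circ T^i)$ is $k$-image i.i.d. with marginal $P$ if and only if one of the following holds:*

1. *$H_k(P)\le h(T)<H(P)$.*
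2. *$h(T)=H(P)=\infty$.*
3. *$h(T)=H(P)<\infty$ and $T$ is isomorphic to a Bernoulli shift.*

For example, every ergodic system with $\log3-\frac23\log2\le h(T)<\log3$ has a generating partition into three sets of measure $1/3$, each of which is visited according to independent coin tosses. If $H(P)=\infty$, the process can in addition be made deterministic.

**Theorem 3.3.** *If $H(P)=\infty$ and $h(T)\ge H_k(P)$, then the generator in Theorem 3.2 can be chosen such that $(f\circ T^i)_{i\le t}$ generates $\mathcal A$ for every $t\in\mathbb Z$.*

For non-atomic $P$, the strong mixing coefficients $\bar\alpha(n)$ of such a process all take their largest possible value $1/4$. Hence Theorem 2.6 has no analogue for the coefficients between past and future. Finally, Theorems 2.3 and 3.1 give the exact entropy needed for splitting a sample.

**Corollary 3.4.** *Let $P$ be non-atomic and $V\ge1$. An ergodic system has an observable for which any $V$ disjoint unordered subsamples are jointly distributed as independent i.i.d. samples from $P$ if and only if $h(T)\ge\log(V+1)$.*

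Arnold's cat map has entropy $\log\frac{3+\sqrt5}2\in(\log2,\log3)$. Its orbits can therefore supply an exact i.i.d. training set on every choice of times, but not an exact pair of training and validation sets on every choice of times. Our observables are only measurable, and the proof does not give them explicitly.

## 4 Proofs

### 4.1 Proofs from Subsection 2.2

**Lemma 4.1.** *Let $\mathcal Z$ be $k$-image independent with marginals $P_i$, and let $E\subset Z$ be a measurable set containing no atom of any $P_i$. Let $I_1,\dots,I_{k-1}$ be disjoint finite sets, and let $u_1,\dots,u_{k-1}\ge0$ be bounded measurable functions vanishing outside $E$. Then*
$$\mathbb E\prod_{j<k}\prod_{i\in I_j}u_j(Z_i)=\prod_{j<k}\prod_{i\in I_j}\mathbb E\,u_j(Z_i).$$

**Proof.** Put $I:=\bigcup_jI_j$. By homogeneity we may assume $\sum_ju_j\le1$. Choose refining finite partitions $\mathcal P_q$ of $E$ that generate its $\sigma$-algebra. By approximation in $L_1(\sum_{i\in I}P_i)$ we may assume that the $u_j$ are constant on the cells of $\mathcal P_{q_0}$ for some $q_0$.

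For $q\ge q_0$ define a random map $g$ as follows. It equals $k$ outside $E$. On each cell of $\mathcal P_q$, independently, it equals $j<k$ with probability $u_j$, and $k$ otherwise. For each realization of $g$, the event that $g(Z_i)=j$ for all $j<k$ and $i\in I_j$ has the same probability for $\mathcal Z$ as for the independent process.

Averaging over $g$ gives the two sides of the assertion, each up to the probability that two of the observations share a cell. For both processes this probability is at most
$$\sum_{i\ne i'\in I}\ \sum_{B\in\mathcal P_q}P_i(B)P_{i'}(B).$$
As $q\to\infty$, the inner sum decreases to the $P_i\otimes P_{i'}$-measure of the diagonal of $E$, which is zero. ∎

**Proof of Theorem 2.3.** Assume (1) of the theorem. Apply Lemma 4.1 with $E=Z$ to functions that are constant on the cells $B$ of a finite partition. It shows that the counts $\Xi_{I_j}(B)$ have the same joint generating function as under independence. These counts determine the joint law of the $\Xi_{I_j}$.

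Conversely, the second statement determines the probability that $g(Z_i)=j$ for all $j<k$ and $i\in I_j$. Since $\mathbf 1_{\{g=k\}}=1-\sum_{j<k}\mathbf 1_{\{g=j\}}$, these probabilities determine the law of $(g(Z_i))$. ∎

**Proof of Corollary 2.4.** Identify $Z$ with a Borel subset of $\mathbb R$. Sorting shows that the risk is a measurable function of $\Xi_{\{1,\dots,n\}}$. Likewise, the empirical risk is a measurable function of this measure and $\Xi_{\{n+1,\dots,n+m\}}$. Now apply Theorem 2.3. ∎

### 4.2 Proofs from Subsection 2.3

The idea is that $m$ observations can have total correlation of order at most $m\log m$, whereas antisymmetry makes the dependences of their $\binom m2$ pairs add up.

**Proof of Theorem 2.6.** We first assume that every atom of the marginal $P$ has mass at least $1/\kappa$, where $\kappa:=1$ if there are no atoms.

*Step 1: Densities.* Let $E$ be the complement of the set of atoms, and let $B_1,\dots,B_l\subset E$. Apply Lemma 4.1 to $l$ distinct times and $u_1=\sum_at_a\mathbf 1_{B_a}$ with $t_a\ge0$, and compare the coefficients of $t_1\cdots t_l$. This shows that, on $E^l$, the laws of the $l!$ rearrangements of these observations sum to $l!\,P^l$. Each of them is thus at most $l!\,P^l$ on $E^l$.

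Requiring a further observation to equal a given atom does not increase a probability, and it reduces the product measure by a factor of at most $\kappa$. Hence
$$\text{any $m$ distinct observations have a $P^m$-density bounded by }\kappa^mm!. \tag{3}$$

For $i\ne j$, the event $\{Z_i\in B,Z_j\in B\}$ has probability $P(B)^2$ for all $B$. By polarization, the laws of $(Z_i,Z_j)$ and $(Z_j,Z_i)$ sum to $2P^2$. So $(Z_i,Z_j)$ has a density $1+\Delta_{ij}$ with
$$|\Delta_{ij}|\le1,\qquad\Delta_{ij}(x,y)=-\Delta_{ij}(y,x)=\Delta_{ji}(y,x),\qquad\|\Delta_{ij}\|_1=2\beta(i,j).$$
Put $\Delta_{ii}:=0$ and $(\Delta_{ij}u)(x):=\int\Delta_{ij}(x,y)u(y)\,dP(y)$.

*Step 2: Products of test functions.* Write $I(\cdot\,;\cdot)$ for mutual information. The chain rule and (3) give
$$\sum_{i\le n}I(Z_i;Z_1,\dots,Z_{i-1})\le n\log(\kappa n).$$
Let $B_1,\dots,B_n\subset Z$ be measurable. For fixed $i$ the variables $\mathbf 1_{B_i}(Z_j)$, $j<i$, are independent, and therefore
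$$\sum_{j<i}I\bigl(Z_i;\mathbf 1_{B_i}(Z_j)\bigr)\le I(Z_i;Z_1,\dots,Z_{i-1}).$$
By Pinsker's inequality, each summand is at least $2\|\Delta_{ij}\mathbf 1_{B_i}\|_1^2$. Adding the same estimate for the reversed order of time and using the Cauchy–Schwarz inequality, we obtain
$$\frac1{n^2}\sum_{i,j\le n}\|\Delta_{ij}\mathbf 1_{B_i}\|_1\le\varepsilon_n:=\sqrt{\frac{\log(\kappa n)}n}.$$
Integration over level sets extends this from the $\mathbf 1_{B_i}$ to functions $u_i:Z\to[0,1]$. By antisymmetry,
$$\iint\Delta_{ij}(x,y)u_i(x)v_j(y)\,dP(x)\,dP(y)=-\int v_j\,\Delta_{ij}u_i\,dP .$$
Equip $[n]\times Z$ with the product of the uniform distribution and $P$, and consider on it the symmetric kernel $\Delta((i,x),(j,y)):=\Delta_{ij}(x,y)$. We have shown that
$$\Bigl|\iint\Delta(q,q')u(q)v(q')\,dq\,dq'\Bigr|\le\varepsilon_n\qquad\text{for all }u,v:[n]\times Z\to[0,1]. \tag{4}$$

*Step 3: Counting.* We use the edge removal argument behind the counting lemma for graph limits [15]. For a set $G$ of edges on $[m]$, let
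$$t(G):=\int\prod_{\{a,b\}\in G}\bigl(1+\tfrac12\Delta(q_a,q_b)\bigr)\,dq_1\cdots dq_m .$$
Fix $e=\{a,b\}\in G$ and all variables other than $q_a,q_b$. The other edges at $a$ contribute a function of $q_a$ with values in $[0,(3/2)^m]$, and likewise for $b$. Thus (4) gives
$$t(G)\le t(G\setminus\{e\})+3^m\varepsilon_n\,t(G'),$$
where $G'$ consists of the edges of $G$ disjoint from $e$. By induction, $t(G)\le(1+3^m\varepsilon_n)^{|G|}$.

Take $m:=\lfloor\frac14\log n\rfloor$, so that $m^23^m\varepsilon_n\to0$. For $n\ge n_0(\kappa)$ the complete graph then has $t(G)\le2$, and $m$ uniform indices from $[n]$ are distinct with probability at least $1/2$. Let $(i_1,\dots,i_m)$ be a uniform tuple of distinct indices, independent of $\mathcal Z$. By (3),
$$\mathbb E\prod_{a<b}\Bigl(1+\tfrac12\Delta_{i_ai_b}(Z_{i_a},Z_{i_b})\Bigr)\le4\kappa^mm!. \tag{5}$$

*Step 4: Conclusion.* From $\log(1+t)\ge t/(1+t)$ we get $(1+d)\log(1+d/2)\ge d/2+d^2/6$ for $|d|\le1$. Since $\Delta_{ij}$ has integral zero,
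$$\mathbb E\log\bigl(1+\tfrac12\Delta_{ij}(Z_i,Z_j)\bigr)\ge\tfrac16\|\Delta_{ij}\|_2^2\ge\tfrac23\beta(i,j)^2 .$$
Jensen's inequality and (5) now yield
$$\frac23\binom m2\frac1{n(n-1)}\sum_{i\ne j}\beta(i,j)^2\le\log(4\kappa^mm!).$$
By the Cauchy–Schwarz inequality this gives the stated rate, with a constant depending only on $\kappa$.

For general $P$ and $\delta>0$, choose finitely many atoms such that the others have total mass at most $\delta$, and map those others to a single point. The image process is eventwise i.i.d. and its marginal has finitely many atoms, so it is weakly $\beta$-bi-mixing. Each $\beta(i,j)$ has changed by at most $4\delta$. Letting $\delta\to0$ finishes the proof. ∎

### 4.3 Proofs from Subsection 3.2

Besides standard entropy inequalities and the theorems of Birkhoff and Shannon–McMillan, we use the following results.

* **Sinai [5] and Ornstein [16].** An ergodic system has every Bernoulli shift of finite entropy at most $h(T)$ as a factor. Bernoulli shifts of equal entropy, finite or infinite, are isomorphic.
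* **Austin [10].** For every $\varepsilon>0$, an ergodic system is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\varepsilon$.
* **Strong Rokhlin lemma [17].** Given a non-atomic ergodic system, a finite partition, $N\ge1$ and $\delta>0$, there is a set $R$ independent of the partition such that $R,TR,\dots,T^{N-1}R$ are disjoint and cover measure at least $1-\delta$.
* **McDiarmid [18].** Suppose that a function of $\ell$ independent variables changes by at most $d$ when one variable is changed. Then each of its one-sided deviations from the mean by at least $t$ has probability at most $\exp(-2t^2/(\ell d^2))$.

The next lemma is the vertex argument of [12, 13] in the form we need.

**Lemma 4.2.** *Let $\nu$ be a finite measure on a finite set $S$, let $u$ be a map on $S$ whose fibres have mass at most $\theta$, and let $\mathcal V$ be a space of real functions on $S$ of dimension at most $D$. Then there is a measure $\nu'$ on $S$ with the same fibre masses and the same integrals of all functions in $\mathcal V$, and a set $M\subset S$ on which $u$ is injective, such that $\nu'(S\setminus M)\le\theta D$.*

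**Proof.** Among the measures with these fibre masses and integrals, let $\nu'$ have the smallest support. Let $l$ be the number of fibres of positive mass. If the support had more than $l+D$ points, it would carry a non-zero signed measure that gives mass zero to all fibres and annihilates $\mathcal V$. Adding a suitable multiple of it would remove a point from the support.

The support therefore has at most $l+D$ points, and so at most $D$ fibres contain more than one of them. Let $M$ consist of the support points in the other fibres. ∎

We now set up the construction. Write $h:=h(T)$ and assume case 1 or 2 of Theorem 3.2. Then $P$ is not concentrated on $k$ points, and $h\ge H_k(P)>0$. By a Borel embedding we may assume that $Z$ is the Cantor set. We may also assume that $T$ is a homeomorphism of a compact metric space.

*Splittings.* There are invariant $\sigma$-algebras $\mathcal Y_1\supset\mathcal Y_2\supset\cdots$ with $0<h(T|_{\mathcal Y_r})<1/r$, and random variables $W^{(r)}$, with the following property. The process $(W^{(r)}\circ T^i)_i$ is i.i.d., is independent of $\mathcal Y_r$, and together with $\mathcal Y_r$ generates $\mathcal A$.

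To obtain them, apply Austin's theorem to $T$, then to $T|_{\mathcal Y_1}$, and so on, and let $W^{(r)}$ collect the Bernoulli parts found so far. If a remainder has entropy zero, use Ornstein's theorem to split a Bernoulli shift of small positive entropy off the last Bernoulli part, and add it to the remainder.

*Kernels.* Let $F$ be a finite set of atoms of $P$. An *$F$-kernel* is a kernel $K$ from $Z$ to $[k]$ such that $K(\cdot|z)$ is a point mass for every $z\in F$. Let $H_k(P,F)\le\log k$ be the supremum of $H(PK)$ over all $F$-kernels.

The non-atomic part of $P$ can be split into sets of arbitrary prescribed masses. Hence every such $PK$ is within total variation distance $P(\text{atoms outside }F)$ of some $P\circ g^{-1}$. Consequently,
$$H_k(P,F)\downarrow H_k(P)\quad\text{as $F$ increases to the set of all atoms.} \tag{6}$$

*Joinings.* Let $\mathcal J$ be the set of distributions on $\Omega\times Z^{\mathbb Z}$ that have first marginal $\mu$ and are invariant under the product of $T$ and the shift. The coordinates are denoted by $\omega$ and $Z_i$. In the weak topology $\mathcal J$ is compact and metrizable. Since the first marginal is fixed, this topology is generated by the maps $\rho\mapsto\rho(C\times D)$ with $C\in\mathcal A$ and $D$ clopen.

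We call $\rho\in\mathcal J$ *admissible* if it is ergodic and satisfies the following two conditions.

**(A1)** There are $r$ and $F$ such that, for all $F$-kernels $K$, finite $I\subset\mathbb Z$ and $v\in[k]^I$,
$$\mathbb E_\rho\Bigl(\prod_{i\in I}K(v_i|Z_i)\Bigm|\mathcal Y_r\Bigr)=\prod_{i\in I}PK(v_i).$$

**(A2)** The entropy of the process $(Z_i)$ under $\rho$ is infinite or greater than $h$.

Condition (A1) persists when $r$ and $F$ are enlarged, and it implies that $(Z_i)$ is $k$-image i.i.d. with marginal $P$. The joining $\mu\otimes P^{\mathbb Z}$ is admissible. The heart of the proof is the following approximation.

**Proposition 4.3.** *Let $\rho$ be admissible, $\varepsilon\in(0,1)$, $w\ge0$ and $C_1,\dots,C_J\in\mathcal A$, and let $A_0$ be a finite clopen partition of $Z$. Then there is an admissible $\rho'$ with the following properties:*

* *(a) $|\rho'(C_j\times D)-\rho(C_j\times D)|<\varepsilon$ for all $j$ and all $D$ determined by the $A_0$-cells of $Z_{-w},\dots,Z_w$.*
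* *(b) The $A_0$-cell of $Z_0$ agrees with a function of $\omega$ with $\rho'$-probability greater than $1-\varepsilon$.*
* *(c) Each $\mathbf 1_{C_j}(\omega)$ agrees with a function of $(Z_i)_{i\in\mathbb Z}$ with $\rho'$-probability greater than $1-\varepsilon$.*

**Proof.** *Step 1: Parameters.* We shall choose a number $\tau\in(0,\varepsilon/4)$, a pair $r,F$ satisfying (A1), and two finite-valued processes.

* The first comes from a finite partition $A$ that refines $A_0$, has the points of $F$ among its cells, and has more than $k$ cells of positive measure. Null cells are discarded. We call the cell $a_i$ of $Z_i$ its *letter*, and write $p$ for the law of $a_0$.
* The second is $\xi_i:=(\eta_i,\zeta_i):=(\eta,\zeta)\circ T^i$, where $\eta$ is $\mathcal Y_r$-measurable and $\zeta$ is a function of $W^{(r)}$. We take these fine enough, and enlarge $w$, so that each $C_j$ differs in measure by less than $\varepsilon/4$ from a set determined by $\xi_{-w},\dots,\xi_w$. Further refinement makes $h(\xi)$ approach $h$.

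The choices can be made such that
$$h(\eta)+(1-\tau)H_k(P,F)<h(\xi)<(1-\tau)h_\rho(a), \tag{7}$$
$$h(\xi)+\tfrac\tau2H(p)>h\qquad\text{if }h<\infty. \tag{8}$$
Indeed, let $h<\infty$. By (A2) there are $\tau$ and $A$ with $(1-\tau)h_\rho(a)>h$, and this persists when $A$ is refined. Put $\gamma:=\tau H_k(P)/3$. Choose $r$ with $1/r<\gamma$. By (6), choose $F$ with $H_k(P,F)<H_k(P)+\gamma$, and refine $A$ as required. Finally choose $\xi$ with $h(\xi)>h-\gamma$. The left side of (7) is then less than $H_k(P)-\gamma\le h-\gamma$, which gives (7). Moreover, (8) follows from $H(p)\ge h_\rho(a)>H_k(P)$.

If $h=\infty$, fix $\tau,r,F$, choose $\xi$ with $h(\xi)>1+\log k$, and then choose $A$ by (A2).

From now on $N\to\infty$ with all these objects fixed. Put
$$n:=\lfloor(1-\tau)N\rfloor,\qquad\ell:=\lfloor\tau N/(2k)\rfloor .$$

*Step 2: An almost bijective block code.* Let $x=(y,b)$ denote the word $(\xi_0,\dots,\xi_{N-1})$, where $y$ is its $\eta$-part and $b$ its $\zeta$-part. Let $z:=(a_0,\dots,a_{n-1})$. We write $\nu$ for the $\rho$-law of $(x,z)$ and for its marginals. Since $\rho$ is ergodic, there are sets $S_N$ of pairs with $\nu(S_N)\to1$ on which, uniformly,
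$$\nu(x)=e^{-Nh(\xi)+o(N)},\qquad\nu(y)=e^{-Nh(\eta)+o(N)},\qquad\nu(z)=e^{-nh_\rho(a)+o(N)} .$$
We may also require that, on $S_N$, the frequencies of the patterns of length $2w+1$ in $(x_i,z_i)_{i<n}$ are within $o(1)$ of their $\rho$-probabilities. In particular, the letter frequencies of $z$ are $p+o(1)$.

Consider the test functions
$$(x,z)\mapsto\mathbf 1_{\{y=y'\}}\prod_{i<n}K(v_i|z_i), \tag{9}$$
where $y'$ is a word, $v\in[k]^n$, and $K$ is an $F$-kernel that is constant on the cells of $A$. Let $\mathcal V$ be the span of their restrictions to $S_N$. We claim that
$$\dim\mathcal V\le\exp\bigl(Nh(\eta)+nH_k(P,F)+o(N)\bigr). \tag{10}$$

At most $e^{Nh(\eta)+o(N)}$ words $y'$ occur in $S_N$. Suppose that (9) is non-zero at some $(x,z)\in S_N$. Then
$$\hat K(j|a):=\frac{\#\{i:z_i=a,\ v_i=j\}}{\#\{i:z_i=a\}}$$
is again an $F$-kernel, and the frequency vector of $v$ is $P\hat K+o(1)$. There are at most $(n+1)^k$ frequency vectors $q$, and each is shared by at most $e^{nH(q)}$ words. So at most $e^{nH_k(P,F)+o(N)}$ words $v$ matter. For fixed $y'$ and $v$, the product in (9) depends on $z$ only through the joint frequencies of $(z,v)$. As $K$ varies, it therefore stays in a space of dimension at most $(n+1)^{k|A|}$. This proves (10).

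We now apply Lemma 4.2 twice. First apply it to $\nu|_{S_N}$, the map $u=z$, and the space spanned by $\mathcal V$ and all functions of $x$. By (7) and (10),
$$\theta D\le\exp\bigl(Nh(\xi)-nh_\rho(a)+o(N)\bigr)\to0 .$$
We obtain a measure $\nu_1$ and a set $M_1\subset S_N$ on which $z$ is injective. Next apply the lemma to $\nu_1|_{M_1}$, the map $u=x$, and the space $\mathcal V$. The first application preserved the $x$-marginal, and so
$$\theta D\le\exp\bigl(Nh(\eta)+nH_k(P,F)-Nh(\xi)+o(N)\bigr)\to0 .$$
We obtain a measure $\nu_2$ and a set $M\subset M_1$. The distribution
$$\nu':=\nu_2+\nu_1|_{S_N\setminus M_1}+\nu|_{S_N^c}$$
has the same $x$-marginal as $\nu$ and the same integrals of the functions (9). Moreover, $\nu'(M)\to1$, and on $M$ each of $x$ and $z$ determines the other. By (A1), for all $y$ of positive probability and all $K,v$ as in (9),
$$\sum_z\nu'(z|y)\prod_{i<n}K(v_i|z_i)=\prod_{i<n}PK(v_i). \tag{11}$$

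*Step 3: The new joining.* The factor $\mathcal Y_r$ is ergodic and has positive entropy, so it is non-atomic. Choose in it the base $R$ of a Rokhlin tower of height $N$ that covers measure at least $1-1/N$, with $R$ independent of $y$. As $b$ is independent of $\mathcal Y_r$, the set $R$ is independent of $x$. Call a time $t$ a *start* if $T^t\omega\in R$. Distinct starts are at least $N$ apart.

Let $\varphi$ be the function of Example 2.2 for the space $(A,p)$, and let $s_0,\dots,s_{\ell-1}$ be signs, to be fixed in Step 4. Given $\omega$, generate letters by the following independent choices.

* For each start $t$, fill $[t,t+n)$ with a *code word* of law $\nu'(\,\cdot\mid x(T^t\omega))$.
* Fill the next $k\ell$ places with a *marker*. It consists of $\ell$ independent words of length $k$, the $j$-th having law $(1+s_j\varphi)p^k$.
* Fill all remaining places, which we call *free*, with independent letters of law $p$.

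Finally draw the $Z_i$ independently from $P(\,\cdot\,|a_i)$. The resulting joining $\rho'$ is a factor of the product of $T$ with a Bernoulli shift, and hence it is ergodic. Each time is free with probability at least $1-(n+k\ell)/N\ge\tau/2$. Given that $t$ is a start, the pair formed by $x(T^t\omega)$ and its code word has law $\nu'$.

We check (A1) for $\rho'$, with the same $r$ and $F$. Integrating out the $Z_i$ given $\omega$ and the letters replaces $K$ by its averages over the cells. This is again an $F$-kernel, and $PK$ is unchanged. Given $\mathcal Y_r$, the starts and their words $y$ are known, while their words $b$ are independent and have their original law. Thus the code words, marker words and free letters are conditionally independent, and each code word has law $\nu'(\cdot|y)$. Now (A1) follows from (11) and (2), after summing over the $v_i$ with $i\notin I$.

*Step 4: Recovering the starts.* Put $c:=\int\varphi^2\,dp^k>0$ and
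$$\Sigma(t):=\sum_{j<\ell}s_j\,\varphi(a_{t+n+jk},\dots,a_{t+n+jk+k-1}).$$
We guess that $t$ is a start exactly when $\Sigma(t)\ge c\ell/2$.

Let the signs be independent and uniform for the moment, and condition on $\omega$ and on all letters outside the markers. Since $k\ell\le N/2$, the places read by $\Sigma(t)$ meet at most one marker. So $\Sigma(t)$ is a function of $\ell$ independent variables, namely the signs $s_j$, each paired with the $j$-th word of that marker if there is one. Changing one variable affects at most three summands, and so changes $\Sigma(t)$ by at most $6$.

If $t$ is a start, every summand has mean $c$. If it is not, the $j$-th summand reads at most a proper part of the $j$-th marker word. By Example 2.2 the letters it reads are then independent of $s_j$, and its mean is zero. By McDiarmid's inequality the guess is wrong with probability at most $e^{-c^2\ell/72}$.

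We can therefore fix the signs such that, with probability at least $1-Ne^{-c^2\ell/72}=1-o(1)$, the guesses are correct for all $t\in(-N,0]$.

*Step 5: Properties (a)–(c).* With probability $1-o(1)$ there is a start $t\in(-N,0]$, the letters identify it, and its pair $(x,z)$ lies in $M$. In that case $z$ determines $x$, and hence $\xi_0$. Thus
$$\xi_0\text{ agrees with a function of }(a_i)_{i\in\mathbb Z}\text{ with $\rho'$-probability }1-o(1). \tag{12}$$
By stationarity the same holds for $(\xi_{-w},\dots,\xi_w)$, which proves (c) for large $N$.

With probability $n\mu(R)\nu'(M)=1-\tau-o(1)$, time $0$ lies in a code word whose pair belongs to $M$. In that case $x$ determines $z$. This proves (b).

Let $\pi$ be one of the finitely many values of $(\xi_i,a_i)_{|i|\le w}$. Counting only its occurrences inside code words whose pair lies in $M\subset S_N$, we find
$$\rho'(\pi)\ge n\mu(R)\nu'(M)\bigl(\rho(\pi)-o(1)\bigr)=(1-\tau)\rho(\pi)-o(1).$$
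The laws of $(\xi_i,a_i)_{|i|\le w}$ under $\rho$ and $\rho'$ are therefore within total variation distance $\tau+o(1)$. So the difference in (a) is at most $\varepsilon/2+\tau+o(1)$, which is less than $\varepsilon$ for large $N$.

*Step 6: Condition (A2).* Given $\omega$, the $Z_i$ at free times are i.i.d. with law $P$. For every finite-valued $g$, the process $(g(Z_i))$ thus has entropy rate at least $\frac\tau2H(P\circ g^{-1})$. If $H(P)=\infty$, this proves (A2).

Otherwise $h<\infty$, and conditioning on $\omega$ in the same way gives
$$h(\xi)+\tfrac\tau2H(p)\le h_{\rho'}(\xi,a)\le h_{\rho'}(a)+H_{\rho'}\bigl(\xi_0\mid(a_i)_{i\in\mathbb Z}\bigr).$$
The last term is $o(1)$ by (12) and Fano's inequality. Hence (8) shows that $h_{\rho'}(a)>h$ for large $N$. ∎

**Proof of Theorem 3.2.** Suppose that such a generator exists. Each of its $k$-valued images is an i.i.d. factor, so $h\ge H_k(P)$. Since $f$ generates, $h\le H(P)$. If $h=H(P)<\infty$, then $f$ is independent of its past and the process is i.i.d. Thus one of the three cases holds. Conversely, case 3 is sufficient by Ornstein's theorem.

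Now assume case 1 or 2, and let $\mathcal K\subset\mathcal J$ be the closure of the set of admissible joinings. It is compact and non-empty. For $\rho\in\mathcal K$ every $Z_i$ has law $P$, and $(g(Z_i))$ is i.i.d. for every continuous $g:Z\to[k]$, because these conditions are closed. Continuous maps approximate all measurable $g:Z\to[k]$ in $P$-measure. Hence $(Z_i)$ is $k$-image i.i.d. under every $\rho\in\mathcal K$.

For clopen $B\subset Z$, $C\in\mathcal A$ and $m\ge1$, define
$$\mathcal U(B,m):=\bigl\{\rho\in\mathcal K:\ \rho(\{Z_0\in B\}\triangle\{\omega\in C'\})<1/m\text{ for some }C'\in\mathcal A\bigr\},$$
$$\mathcal W(C,m):=\bigl\{\rho\in\mathcal K:\ \rho(\{\omega\in C\}\triangle\{(Z_i)\in D\})<1/m\text{ for some clopen }D\bigr\}.$$
These sets are open in $\mathcal K$, and by Proposition 4.3 they are dense. By Baire's theorem some $\rho$ belongs to all of them, where $C$ runs over a countable dense family in the measure algebra of $\mu$.

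Membership in the sets $\mathcal U(B,m)$ shows that $Z_0=f(\omega)$ almost surely for some measurable $f$. By invariance, $Z_i=f(T^i\omega)$ for all $i$. Membership in the sets $\mathcal W(C,m)$ shows that $f$ is a generator. ∎

**Proof of Theorem 3.1.** Necessity was shown at the beginning of the preceding proof, where the bound $h\ge H_k(P)$ did not use that $f$ generates. Conversely, let $h\ge H_k(P)$. If $H(P)<\infty$ and $h\ge H(P)$, Sinai's theorem provides an i.i.d. observable with law $P$. Otherwise case 1 or 2 of Theorem 3.2 applies. ∎

**Proof of Theorem 3.3.** It suffices to prove Proposition 4.3 with functions of $(Z_i)_{i\le0}$ in (c). The Baire argument, with $D$ depending only on these coordinates, then gives the assertion for $t=0$, and invariance gives it for all $t$.

Let $d$ be the number of values of $\xi$. Since $H(P)=\infty$, we can refine $A$ at the end of Step 1 so that
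$$\tfrac\tau4\bigl(H(p)-\log k\bigr)>2\log d .$$
This preserves (7). Put $l:=\lfloor\tau N/4\rfloor$, and let $\sigma$ be the law of $x^+:=(\xi_0,\dots,\xi_{2N-1})$ conditional on $R$. Restrict $\sigma\otimes p^l$ to a set of pairs $(x^+,z)$ of mass $1-o(1)$ on which $p^l(z)=e^{-lH(p)+o(N)}$. Apply Lemma 4.2 with $u=z$ and the functions $\mathbf 1_{\{x^+=x'\}}\prod_{i<l}K(v_i|z_i)$, where $K$ is any kernel from $A$ to $[k]$. Counting as for (10), we get
$$\theta D\le e^{-lH(p)+o(N)}\,d^{2N}k^l(l+1)^{k|A|}\to0 .$$
After restoring the omitted mass, we have a distribution $\sigma'$ with first marginal $\sigma$ under which $x^+$ agrees with a function of $z$ with probability $1-o(1)$. Every $\sigma'(\cdot|x^+)$ satisfies the analogue of (11).

In Step 3, write an additional word of law $\sigma'(\,\cdot\mid x^+(T^t\omega))$ after the marker of each start $t$. Given $\omega$, these words are independent of all other choices and satisfy the product identity, so (A1) still holds. Each time remains free with probability at least $\tau/4$, which gives (A2) because $H(P)=\infty$. Step 4 and properties (a) and (b) are unaffected.

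Finally, with probability $1-o(1)$ there is a start $t\in(-2N,-N]$, the letters at negative times identify it, and its additional word determines $x^+(T^t\omega)$. That word lies before time $0$, and $x^+(T^t\omega)$ contains $\xi_0$. The same argument recovers $\xi_{-w},\dots,\xi_w$ unless $t\le-2N+w$, which has probability $o(1)$. This is the required form of (c). ∎
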